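# Extrapolating Noisy Gradients: The Dimension-Free Complexity of the Linear Model, up to Logarithms

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Optimistic-AMSGrad predicts gradients by polynomial extrapolation, on the premise that the dynamics are nearly linear. This paper determines how much acceleration a linear model allows when gradients are noisy. A query $x$ in the unit ball returns $A(x-x^*)$ plus fresh noise of covariance at most $\Sigma\succ0$. The matrix $A$ is invertible and need not be symmetric. Give each complex number $z$ the price $1+V(z)$, where $V(z)=\|(zI-A)^{-1}\Sigma^{1/2}\|_F^2$. Let $\mathcal C^*$ be the least total price of the roots of $p(z)=e^{i\theta}$, averaged over $\theta$, among polynomials with $|p(0)|\ge2$ and $|p|<1$ on the spectrum.

We prove that finding $x^*$ to accuracy $\varepsilon$ takes $\mathcal C^*+V(0)/\varepsilon^2$ queries, up to logarithmic factors. This is the dimension-free complexity: the method knows $(A,\Sigma)$, but faces many copies of it in an unknown orthonormal basis. An extrapolation scheme with periodic coefficients and batch sizes attains the bound, and no randomized method does better. For symmetric $A$ with spectrum in $[1,\kappa]$ we obtain $\mathcal C^*=\tilde O(\sqrt\kappa+\operatorname{tr}(A^{-3/2}\Sigma))$, which is tight for sufficiently dense spectra. We also show that polynomially small noise can raise the complexity from $O(\log^3\kappa)$ to $\tilde\Omega(\sqrt\kappa)$.

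## 1 INTRODUCTION

Training a large model requires many mini-batch gradients, and much effort has gone into reducing their number. One approach is to look for structure in the gradients already seen. Optimistic-AMSGrad ([OA]) assumes that the iterates follow a linear recursion, up to a small remainder, with a matrix that need not be symmetric. It extrapolates the recursion by the method of Scieur et al. (2016) and uses the gradient at the extrapolated point as a hint. Its regret bound improves when the hints are accurate. Whether noisy gradients support such a gain is left to experiments.

Two limiting cases are well understood. Without noise, the number of gradients needed is governed by the degree of a polynomial that is small on the spectrum (Nemirovski (1992); Chen et al. (2026)). This degree can be far smaller than the condition number suggests. With noise and a very large budget, the error is governed by the asymptotic variance of Polyak & Juditsky (1992). Ghadimi & Lan (2013) join the two cases optimally when the problem is described only by its extreme eigenvalues and total noise variance. That description leaves out the structure that extrapolation is meant to exploit.

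In this paper, we give one formula for every invertible matrix and every positive definite noise covariance. Without noise, each root of the polynomial costs one gradient. With noise, a root at $z$ also costs the asymptotic variance of the shifted system $A-zI$. Our results are as follows.

- We turn any suitable polynomial into an algorithm that pays these prices, up to logarithms (Theorem 1). The algorithm tolerates a small nonlinear remainder.
- We turn any randomized algorithm that works in all dimensions into a polynomial of comparable price (Theorem 2). The lower bound therefore covers every way of predicting gradients.
- For symmetric positive definite problems, we identify a term $\operatorname{tr}(A^{-3/2}\Sigma)$ in addition to the accelerated and statistical terms. It always suffices, and it is necessary for dense spectra (Theorem 3).
- The noisy complexity is bounded neither by the sum nor by the product of the noiseless and statistical complexities (Corollary 2).

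Like Chebyshev iteration, our algorithm is tuned with information about the spectrum, and it also needs a bound on the noise. It never uses eigenvectors. We do not show how to learn the tuning during the run. Appendix A compares our results with earlier work.

## 2 PRELIMINARIES

We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. The letters $c,C$ denote positive absolute constants. The resolvent is $R(z)=(zI-A)^{-1}$.

### 2.1 THE NOISY LINEAR MODEL

Let $A\in\mathbb R^{d\times d}$ be invertible and let $\|x^*\|\le1$. A query at $x$, with $\|x\|\le1$, returns
$$g(x)=A(x-x^*)+e(x)+\xi,\qquad \|e(x)\|\le\beta\|x-x^*\|. \tag{1}$$
Given the past, $\xi$ has mean zero and covariance at most $\Sigma$. In particular, a noise sample cannot be reused at a second point. The deterministic term $e$ corresponds to the remainder in equation (5) of [OA]. We take $e=0$ everywhere except in Theorem 1 and its proof.

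Some restriction on the queries is needed, since a very distant query would measure $A$ almost exactly. One could instead allow all queries and let the covariance grow to $\max(1,\|x\|^2)\Sigma$, as mini-batch noise does in least squares. This changes the complexity by at most a factor of four. Indeed, a query outside the ball is simulated by averaging two samples of $\|x\|g(x/\|x\|)-(\|x\|-1)g(0)$.

A *copy* of $(A,\Sigma)$ is a pair
$$\big(U(A\otimes I_k)U^\top,\ U(\Sigma\otimes I_k/k)U^\top\big),\qquad k\ge1,\quad U\text{ orthogonal}.$$
All copies have the same spectrum, the same resolvent norms, and the same function
$$V(z)=\|R(z)\Sigma^{1/2}\|_F^2 .$$
The value $V(0)=\operatorname{tr}(A^{-1}\Sigma A^{-\top})$ is the Polyak–Juditsky variance.

**Definition 1.** The *dimension-free complexity* $T^*(\varepsilon)$ is the least $T$ with the following property. For every $k$ there is a randomized algorithm, which may depend on $A,\Sigma,k$, that makes at most $T$ queries and returns $\hat x$ with $\Pr(\|\hat x-x^*\|\le\varepsilon)\ge2/3$. This must hold for every $U$, every $\|x^*\|\le1$, and every noise process allowed by that copy.

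As in classical oracle complexity, letting the dimension grow excludes methods that learn the whole matrix.

### 2.2 THE COST OF A POLYNOMIAL

Call a complex polynomial $p$ *admissible* if $|p(0)|\ge2$ and $|p(\lambda)|<1$ for every eigenvalue $\lambda$ of $A$. Its *lemniscate* $\Gamma=\{z:|p(z)|=1\}$ separates the spectrum from the origin. Define a measure $\nu$ on $\Gamma$ by
$$\int f\,d\nu=\frac1{2\pi}\int_0^{2\pi}\sum_{z:\,p(z)=e^{i\theta}}f(z)\,d\theta ,$$
where roots are counted with multiplicity. Its total mass is $n=\deg p$.

**Definition 2.** The cost of $p$ and the optimal cost are
$$\mathcal C(p)=\int(1+V)\,d\nu,\qquad \mathcal C^*=\inf_{p\text{ admissible}}\mathcal C(p).$$

When $\Sigma\succ0$, the eigenvalues are exactly the singularities of $V$. Hence $\mathcal C^*$ depends on the problem only through $V$.

## 3 LEMNISCATE EXTRAPOLATION

Applying the factors of $p$ one after another can amplify noise enormously. We instead use a recurrence built from an orthonormal basis of $L^2(\nu)$.

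For $t\in\mathbb Z$, let $\mathcal R_t$ be the space of rational functions that are $O(|z|^t)$ at infinity and whose finite poles are roots of $p$. Let $\mathcal H_t$ be its closure in $L^2(\nu)$. Lemma 1 in Appendix B provides an orthonormal basis $(\phi_t)_{t\in\mathbb Z}$ with
$$\phi_t\in\mathcal H_t\ominus\mathcal H_{t-1},\qquad \phi_{t+n}=p\,\phi_t .$$
It also shows that $\phi_t(0)$ is well defined. Given a $\nu$-integrable bound $\bar V\ge V$ on $\Gamma$, set
$$J_{st}=\int z\,\phi_t\bar\phi_s\,d\nu,\qquad a_t=\phi_t(0),\qquad B_t=1+\Big\lfloor200\int\bar V|\phi_t|^2d\nu\Big\rfloor .$$

For a real vector $v\ne0$, we estimate $Av$ by $\frac{\|v\|}2\big(g(v/\|v\|)-g(-v/\|v\|)\big)$. The estimate for $v=0$ is zero. For a complex vector, we treat the real and imaginary parts separately. Let $\mathrm{Prod}(v,B)$ be the average of $B$ such estimates. It uses at most $4B$ queries.

> **Algorithm 1** SOLVE$(b)$
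> 1. Required: $p$, $\bar V$, and a number of periods $m$. Set $N=mn$ and $v_0=0$.
> 2. **for** $t=0$ to $N-1$ **do**
> 3. $\quad y_t=\mathrm{Prod}(v_t,B_t)$.
> 4. $\quad v_{t+1}=\big(y_t-a_tb-\sum_{s=1}^tJ_{st}v_s\big)/J_{t+1,t}$.
> 5. **end for**
> 6. Return $\operatorname{Re}\big(\sum_{t=1}^N\bar a_tv_t\big)\big/\sum_{t=1}^N|a_t|^2$.

> **Algorithm 2** LEMNISCATE EXTRAPOLATION
> 1. Required: $\varepsilon$ and a bound $V_0\ge V(0)$. Set $x_0=0$.
> 2. **for** $i=1$ to $\lceil\log_2(1/\varepsilon)\rceil$ **do**
> 3. $\quad$ Let $b_i$ be the average of $1+\lfloor6\cdot4^iV_0\rfloor$ answers at $x_{i-1}$.
> 4. $\quad$ Let $x_i$ be the projection of $x_{i-1}-\mathrm{SOLVE}(b_i)$ onto the unit ball.
> 5. **end for**

Three features of Algorithm 1 drive the analysis.

- The vector $v_t$ tracks $a_tA^{-1}b$, and $|a_t|$ at least doubles in each period.
- Orthonormality expresses the total effect of the noise at step $t$ through $\int V|\phi_t|^2d\nu$. The batch size $B_t$ offsets this quantity.
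- Over one period, the functions $|\phi_t|^2$ sum to one. A period therefore uses $O(\int(1+\bar V)d\nu)$ queries.

### 3.1 THEORETICAL ANALYSIS

The proof of the following guarantee is in Appendix B.

**Theorem 1.** *Let $p$ be admissible and let $0<\varepsilon\le1/2$. Suppose that*
$$\beta\max_{z\in\Gamma}\|R(z)\|\le\frac1{40},\qquad W\ge\max\Big\{1,\ \|A\|^2\int\|R\|^2d\nu\Big\}.$$
*With $m=\lceil\log_2(40\sqrt W)\rceil$, the last iterate $\hat x$ of Algorithm 2 satisfies $\mathbb E\|\hat x-x^*\|^2\le\varepsilon^2$. The number of queries is at most*
$$801\,m\,\lceil\log_2(1/\varepsilon)\rceil\int(1+\bar V)\,d\nu+\frac{32V_0}{\varepsilon^2}.$$

One choice of $p,\bar V,V_0,W$ serves every problem that satisfies these bounds, in any dimension.

### 3.2 A MATCHING LOWER BOUND

The next theorem is proved in Appendix C.

**Theorem 2.** *For every invertible $A\in\mathbb R^{d\times d}$, every $\Sigma\succ0$ and every $0<\varepsilon\le1/4$,*
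$$T^*(\varepsilon)\ge\max\Big\{\frac{\mathcal C^*}{65\lceil2+\frac14\log_2d\rceil},\ \frac{V(0)}{9\varepsilon^2}\Big\}.$$
*The bound holds already for independent Gaussian noise.*

The algorithm may use coordinate-wise learning rates, momentum, unlimited memory and any predictor. Gradients evaluated to form hints count as queries.

**Corollary 1.** *Under the assumptions of Theorem 2,*
$$c\Big(\frac{\mathcal C^*}{\log(2d)}+\frac{V(0)}{\varepsilon^2}\Big)\le T^*(\varepsilon)\le C\Big(\mathcal C^*\log\Big(2+\frac{\mathcal C^*\|A\|^2}{\lambda_{\min}(\Sigma)}\Big)\log\frac1\varepsilon+\frac{V(0)}{\varepsilon^2}\Big).$$

*Proof.* The lower bound is Theorem 2. For the upper bound, choose $p$ with $\mathcal C(p)\le2\mathcal C^*$, and take $\bar V=V$ and $V_0=V(0)$. Since $\|R(z)\|^2\le V(z)/\lambda_{\min}(\Sigma)$, we may take $W=1+2\mathcal C^*\|A\|^2/\lambda_{\min}(\Sigma)$. These parameters are valid for every copy. Apply Theorem 1 with accuracy $\varepsilon/2$, and then Markov's inequality. ∎

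Thus, up to logarithms, $\mathcal C^*$ is the number of queries that any method must spend before the statistical rate takes over.

## 4 CHOOSING $p$

**Clustered spectra.** Let $A$ be normal. Suppose that $|p(0)|\ge2$ and that $|p|<1$ on the disc $|z-\lambda|\le\delta|\lambda|$ around each eigenvalue. Then $V\le V(0)/\delta^2$ on $\Gamma$, so
$$\mathcal C^*\le(\deg p)\big(1+V(0)/\delta^2\big).$$
For a spectrum in $[1,2]\cup[\kappa/2,\kappa]$ with $\kappa\ge2$, take $\delta=1/10$ and
$$p(z)=2\Big(1-\frac{2z}3\Big)^2\Big(1-\frac{4z}{3\kappa}\Big)^{\lceil C\log\kappa\rceil}.$$
The cost is $O((1+V(0))\log\kappa)$. Here the gain from extrapolation survives the noise.

**Spectra in an interval.** When only the extreme eigenvalues are known, we use a lemniscate that encloses a thin sector around the spectrum. The next theorem is proved in Appendix D.

**Theorem 3.** *Let $A$ be symmetric with spectrum in $[1,\kappa]$, where $\kappa\ge e^4$. Put $Q=\operatorname{tr}(A^{-3/2}\Sigma)$.*

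*(a) We have $\mathcal C^*\le C(\sqrt\kappa\log\kappa+Q\log^4\kappa)$. Given only $\kappa$, $Q$ and $\operatorname{tr}(A^{-2}\Sigma)$, Algorithm 2 reaches mean squared error $\varepsilon^2\le1/4$ with*
$$O\Big(\big(\sqrt\kappa\log^2\kappa+Q\log^5\kappa\big)\log\frac1\varepsilon+\frac{\operatorname{tr}(A^{-2}\Sigma)}{\varepsilon^2}\Big) \tag{2}$$
*queries.*

*(b) Let $\Sigma\succ0$ and $L=\log\big(\kappa(2+Q)(1+1/\lambda_{\min}(\Sigma))\big)$. There is an absolute constant $c_0>0$ with the following property. If every interval $[x,(1+c_0/L^2)x]\subset[1,\kappa]$ contains an eigenvalue, then*
$$\mathcal C^*\ge c\,(\sqrt\kappa+Q)/L^3 .$$

In this setting, the bound of Ghadimi & Lan (2013) for accelerated stochastic approximation is
$$\tilde O(\sqrt\kappa)+O(\operatorname{tr}\Sigma/\varepsilon^2). \tag{3}$$
Since $\operatorname{tr}(A^{-2}\Sigma)\le Q\le\operatorname{tr}\Sigma$, bound (2) is never worse than (3), up to logarithms. It can be polynomially better. If the noise has variance $\kappa^{5/4}$ and lies along eigenvalues near $\sqrt\kappa$, then at constant accuracy (2) is $\tilde O(\sqrt\kappa)$, while (3) has order $\kappa^{5/4}$.

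One might hope to remove $Q$ and keep only the accelerated and statistical terms. Part (b) and Theorem 2 rule this out. Take a dense spectrum with polylogarithmically many eigenvalues. Put variance $\kappa^{5/2}$ along an eigenvalue near $\kappa$, and variance one along each of the others. At constant accuracy, those two terms are $O(\sqrt\kappa)$, but every method needs $\tilde\Omega(\kappa)$ queries.

## 5 WHEN EXTRAPOLATION CANNOT HELP

Minimal polynomial extrapolation is most effective when there are few distinct eigenvalues. Very little noise can remove this advantage.

**Corollary 2.** *Fix $s>0$. For all large $\kappa$, there is a diagonal matrix $A$ with $d=O(\log^3\kappa)$ entries in $[1,\kappa]$ such that:*

1. *With exact gradients, $d$ queries determine $x^*$ in every copy.*
2. *With $\Sigma=\kappa^{-s}I$, we have $V(0)\le1$, and yet*
$$T^*(1/4)=\Omega\Big(\frac{\sqrt\kappa}{\log^3\kappa\,\log\log\kappa}\Big).$$

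*The implied constants depend only on $s$.*

*Proof.* Let the entries be the powers of $1+c_s/\log^2\kappa$ that lie in $[1,\kappa]$. In every copy, the inverse is a known polynomial of degree at most $d-1$ in the matrix. One query at zero and $d-1$ exact products therefore give $x^*$.

For large $\kappa$, both $Q$ and $V(0)$ are at most $d\kappa^{-s}\le1$, so $L=O(\log\kappa)$. If $c_s$ is small enough, Theorem 3(b) applies. Theorem 2 then gives the bound. ∎

On these problems, no gradient predictor improves on ordinary acceleration by more than logarithmic factors.

## 6 CONCLUSION

We have determined, up to logarithms, the dimension-free complexity of the noisy linear model behind gradient extrapolation. It is the cost of the cheapest admissible polynomial plus the statistical term. The formula identifies both spectra on which extrapolation gives a large gain and spectra on which noise removes the gain.

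Our guarantees concern linear and nearly linear gradients. They do not show that Optimistic-AMSGrad itself attains the optimal cost. The main remaining question is whether one algorithm can attain $\mathcal C^*$ with no prior information about $V$.

## A COMPARISON TO RELATED WORKS

### A.1 COMPARISON TO STOCHASTIC EXTRAPOLATION AND AVERAGING

Scieur et al. (2017) analyze regularized extrapolation of noisy iterates. They recover an accelerated rate as the ratio of the noise to the initial error tends to zero. Corollary 1 applies at every positive noise level and includes a lower bound.

Mou et al. (2020) give finite-time bounds for averaged linear stochastic approximation. Dieuleveut et al. (2017) and Jain et al. (2018) combine acceleration with covariance-dependent excess-risk bounds for least squares. These works analyze particular recurrences. The additive-noise model of Dieuleveut et al. permits arbitrarily distant queries at a fixed noise level, so Theorem 2 does not apply to it.

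### A.2 COMPARISON TO CONTOUR AND CYCLIC METHODS

The design of stationary iterations from conformal maps is classical (Eiermann et al. (1985)). The closest precedent for our upper bound is Yarotsky (2025). That work identifies stationary variants of SGD with contours, measures their noise by a contour integral, and uses corners to accelerate problems with power-law spectra. The sector in Theorem 3(a) follows this idea. Our construction also handles disconnected contours and non-normal matrices, and Theorem 2 shows that it is nearly optimal among all algorithms.

Cyclic schedules for gapped spectra appear in Goujaud et al. (2022) and Kelner et al. (2022). Agarwal et al. (2021) study stable orderings of Chebyshev steps. Our basis $(\phi_t)$ is a periodic instance of the Hardy space constructions of Widom (1969) and Sodin & Yuditskii (1997). We prove the properties that we need directly.

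### A.3 COMPARISON TO BOUNDS FOR LINEAR SYSTEMS

Nemirovski (1992), Chewi et al. (2024), Dereziński et al. (2026), Shamir (2026) and Chen et al. (2026) prove lower bounds for exact products. Hiding the eigenvectors by a rotation comes from this literature. To account for noise, we feed the output of the algorithm back into its input and apply Schur's triangularization to the resulting loop.

Resolvent norms give standard upper bounds for Krylov methods (Trefethen & Embree (2005)). Greenbaum (1989) bounds finite-precision conjugate gradients through polynomials that are small near the eigenvalues. Musco et al. (2018) show that such polynomials can require degree $\Omega(\kappa^{1/5})$ for a geometrically spread spectrum with few points. Corollary 2 uses a spectrum of their kind. It reaches the exponent $1/2$ and applies to all algorithms, but it concerns stochastic noise and makes no claim about rounding errors.

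## B PROOF OF THEOREM 1

**Lemma 1.** *Let $p$ be admissible.*

1. *The value $f(0)$ and the leading coefficient $\lim_{z\to\infty}z^{-t}f(z)$ extend to bounded functionals on $\mathcal H_t$.*
2. *There is an orthonormal basis $(\phi_t)_{t\in\mathbb Z}$ of $L^2(\nu)$ with $\mathcal H_t=\overline{\operatorname{span}}\{\phi_s:s\le t\}$ and $\phi_{t+n}=p\phi_t$. Over any $n$ consecutive indices, $\sum_t|\phi_t|^2=1$ almost everywhere.*
3. *$J_{st}=0$ for $s>t+1$, and $J_{t+1,t}\ne0$.*
4. *The matrices $G_{st}=\int R\,\phi_t\bar\phi_s\,d\nu$ vanish for $s\ge t$, and $\sum_{s<t}a_sG_{st}=-a_tA^{-1}$.*

*Proof.* (1) For $f\in\mathcal R_0$, put $F(w)=\sum_{p(z)=w}|f(z)|^2$. This function is continuous on $\{|w|\ge1\}\cup\{\infty\}$. Away from finitely many points, it is locally a sum of squared moduli of analytic functions. It is therefore subharmonic throughout the interior. Poisson's inequality at $\infty$ and at $p(0)$ gives
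$$n|f(\infty)|^2\le\int|f|^2d\nu,\qquad |f(0)|^2\le3\int|f|^2d\nu .$$
For general $t$, let $z_0$ be a root of $p$. Multiplication by $(z-z_0)^{-t}$ is bounded on $L^2(\nu)$ and maps $\mathcal R_t$ onto $\mathcal R_0$. Since $z_0\ne0$, both claims follow.

(2) The space $\mathcal R_{t-1}$ is the kernel of the leading coefficient on $\mathcal R_t$. By (1), $\mathcal H_{t-1}$ has codimension one in $\mathcal H_t$. Multiplication by $p$ is unitary and maps $\mathcal H_t$ onto $\mathcal H_{t+n}$. We can thus choose unit vectors $\phi_t\in\mathcal H_t\ominus\mathcal H_{t-1}$ with $\phi_{t+n}=p\phi_t$.

Label the roots of $p(z)=e^{i\theta}$ measurably as $z_1(\theta),\dots,z_n(\theta)$. Let $\Phi(\theta)$ be the square matrix with entries $\phi_t(z_j(\theta))$, with rows $1\le j\le n$ and columns $0\le t<n$. Orthonormality says that $\Phi^*\Phi$ has the same Fourier coefficients as the constant matrix $I$. Hence $\Phi$ is unitary almost everywhere. Its rows have norm one, which is the stated identity.

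If $f$ is orthogonal to every $\phi_t$, then all Fourier coefficients of $\Phi^*(f(z_j))_j$ vanish, so $f=0$. The system is therefore complete, and the description of $\mathcal H_t$ follows.

(3) The function $z\phi_t$ lies in $\mathcal H_{t+1}$ and has a nonzero leading coefficient.

(4) The matrix $D(z)=(p(z)I-p(A))R(z)$ is a polynomial of degree $n-1$ in $z$. Since $p(A)$ has spectral radius less than one,
$$R(z)=D(z)\sum_{j\ge0}\frac{p(A)^j}{p(z)^{j+1}}$$
uniformly on $\Gamma\cup\{0\}$. Each term has entries in $\mathcal R_{-1}$. Thus $R\phi_t$ has entries in $\mathcal H_{t-1}$, and its value at zero is $-A^{-1}a_t$. Expand it in the basis and evaluate at zero. ∎

**Lemma 2.** *Under the assumptions of Theorem 1, every real vector $b$ satisfies*
$$\mathbb E\|\mathrm{SOLVE}(b)-A^{-1}b\|^2\le\|A^{-1}b\|^2/36 .$$

*Proof.* Put $x^\circ=A^{-1}b$ and $u_t=v_t-a_tx^\circ$. Write $y_t=Av_t+\eta_t+h_t$, where $\eta_t$ comes from the noise and $h_t$ from the remainder. Then $\|h_t\|\le2\beta\|v_t\|$. The $\eta_t$ are martingale differences, and
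$$\mathbb E\|R(z)\eta_t\|^2\le\frac{V(z)}{2B_t}\,\mathbb E\|v_t\|^2 . \tag{4}$$
All second moments are finite, by induction on $t$.

With $\zeta_t=-a_tb+\eta_t+h_t$, line 4 of Algorithm 1 reads
$$\sum_{s=1}^{t+1}J_{st}v_s-Av_t=\zeta_t\qquad(0\le t<N). \tag{5}$$
Let $Z=\sum_{s=0}^{N-1}\zeta_s\bar\phi_s$. The vectors $\int RZ\phi_t\,d\nu=\sum_sG_{st}\zeta_s$ vanish for $t\le0$, by Lemma 1(4). They satisfy (5), because $z\phi_t=\sum_sJ_{st}\phi_s$ and $(zI-A)R=I$. They therefore equal $v_t$ for $0\le t\le N$. The last identity of Lemma 1 now gives, for $1\le t\le N$,
$$u_t=\int R\,(Z_0+Z_1+Z_2)\,\phi_t\,d\nu, \tag{6}$$
where
$$Z_0=b\sum_{s<0}a_s\bar\phi_s,\qquad Z_1=\sum_{s=0}^{N-1}\eta_s\bar\phi_s,\qquad Z_2=\sum_{s=0}^{N-1}h_s\bar\phi_s .$$

Put
$$\alpha^2=\sum_{t=-n}^{-1}|a_t|^2,\qquad S=\sum_{t=1}^N|a_t|^2,\qquad E_v^2=\mathbb E\sum_{t=1}^N\|v_t\|^2,\qquad E_u^2=\mathbb E\sum_{t=1}^N\|u_t\|^2 .$$
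Since $a_{t+n}=p(0)a_t$, we have $S\ge4^m\alpha^2$. Also $\alpha>0$, since otherwise evaluation at zero would annihilate the constant function $1$. We bound the three terms in (6).

*Initial error.* Cauchy–Schwarz on each period gives $|\sum_{s<0}a_s\bar\phi_s|\le2\alpha$. Therefore
$$\int\|RZ_0\|^2d\nu\le4\alpha^2W\|x^\circ\|^2\le S\|x^\circ\|^2/400 .$$

*Noise.* By martingale orthogonality, (4), and the choice of $B_s$,
$$\mathbb E\int\|RZ_1\|^2d\nu\le\sum_{s=0}^{N-1}\frac{\mathbb E\|v_s\|^2}{2B_s}\int V|\phi_s|^2d\nu\le E_v^2/400 .$$

*Remainder.* By orthonormality,
$$\mathbb E\int\|RZ_2\|^2d\nu\le4\beta^2\max_\Gamma\|R\|^2E_v^2\le E_v^2/400 .$$

Bessel's inequality and the triangle inequality, applied to (6), yield
$$E_u\le\frac{\sqrt S\|x^\circ\|}{20}+\frac{E_v}{10}\le\frac{3\sqrt S\|x^\circ\|}{20}+\frac{E_u}{10}.$$
Hence $E_u\le\sqrt S\|x^\circ\|/6$. The error of the output is $\operatorname{Re}(\sum_t\bar a_tu_t)/S$. By Cauchy–Schwarz, its root mean square is at most $E_u/\sqrt S$. ∎

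*Proof of Theorem 1.* The resolvent is analytic on $\{|p|\ge1\}$ and vanishes at infinity. By the maximum principle, $\|A^{-1}\|\le\max_\Gamma\|R\|$.

Let $r_i^2=\mathbb E\|x_i-x^*\|^2$. The vector $A^{-1}b_i$ differs from $x_{i-1}-x^*$ by an error whose root mean square is at most
$$\Delta_i=r_{i-1}/40+2^{-i}/\sqrt6 .$$
Apply Lemma 2 conditionally on the past. Projection does not increase the distance to $x^*$, so
$$r_i\le\Delta_i+\frac{r_{i-1}+\Delta_i}6\le\frac{r_{i-1}}4+\frac{2^{-i}}2 .$$
Since $r_0\le1$, induction gives $r_i\le2^{-i}$.

By Lemma 1(2), one call of SOLVE uses at most $4m(n+200\int\bar V d\nu)\le800m\int(1+\bar V)d\nu$ queries. Line 3 of Algorithm 2 uses at most $\lceil\log_2(1/\varepsilon)\rceil+32V_0/\varepsilon^2$ queries in total. Adding these proves the theorem. ∎

## C PROOF OF THEOREM 2

Identify $\mathbb R^{dk}$ with the $d\times k$ matrices under the Frobenius norm. Before the rotation $U$ is applied, $A$ acts by left multiplication. We call these the *hidden coordinates*. In them, let each noise vector be $\Sigma^{1/2}\Xi$, where $\Xi$ has independent $\mathcal N(0,1/k)$ entries. We call such a $\Xi$ a *Gaussian block*.

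Suppose that an algorithm with $T\ge1$ queries achieves accuracy $1/4$ as in Definition 1. Put
$$m=\lceil2+\tfrac14\log_2d\rceil,\qquad N=mT,\qquad q=(1+2N+m)d,$$
and take $k\ge32q$. We construct an admissible polynomial of cost at most $65N$.

**Step 1: repeat the algorithm on its own error.** Let $r_0=\Xi_0/(2\sqrt d)$ for a Gaussian block $\Xi_0$. Markov's inequality gives $\|r_0\|_F\le1$ with probability at least $3/4$.

In round $j=1,\dots,m$, draw a fresh Haar rotation. Run the algorithm on the problem whose solution, in hidden coordinates, is $r_{j-1}$. If the hidden output is $\hat x$, set $r_j=4(r_{j-1}-\hat x)$. Stop if some $r_j$ leaves the unit ball. With probability at least $\frac34(\frac23)^m$, all of $r_0,\dots,r_m$ lie in the ball.

Number all queries consecutively. For a hidden query $x_t$ in round $j$, put $v_t=x_t-r_{j-1}$. Its hidden answer is
$$y_t=Av_t+\xi_t,\qquad \xi_t=\Sigma^{1/2}\Xi_t ,$$
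and $\|v_t\|_F\le2$.

**Step 2: extract a linear recurrence.** Reveal each rotation only as it is needed. Given both the visible and the hidden history, the rotation is determined on the span of the earlier queries and answers of its round. It is Haar distributed between the orthogonal complements.

In hidden coordinates, the component of a new query outside this span therefore has a uniformly random direction. We generate that direction by projecting a fresh Gaussian block onto the complement. We treat the output of each round in the same way. The visible images of new answers are generated with separate randomness.

It follows that every hidden query and output is a real linear combination of earlier answers and these fresh blocks. The coefficients may depend on the history in any way.

The experiment uses $1+2N+m$ independent blocks. Stack them into a $q\times k$ matrix $\boldsymbol\Xi$. The Gaussian bound
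$$\Pr\big(\sigma_{\min}(\boldsymbol\Xi)<1-\sqrt{q/k}-\tau\big)\le e^{-k\tau^2/2}$$
(Davidson & Szarek (2001)) shows that $\sigma_{\min}(\boldsymbol\Xi)\ge1/2$ except with probability $e^{-q}<\frac34(\frac23)^m$. Hence there is an outcome in which all rounds succeed and
$$\|M\boldsymbol\Xi\|_F\ge\tfrac12\|M\|_F\quad\text{for every matrix $M$ with $q$ columns}. \tag{7}$$

Fix this outcome. Its coefficients give vectors $\alpha,\gamma\in\mathbb R^N$ and a strictly lower triangular matrix $K\in\mathbb R^{N\times N}$ with
$$v_t=\alpha_tr_0+\sum_{s<t}K_{ts}y_s+\cdots,\qquad r_m=4^mr_0+\sum_s\gamma_sy_s+\cdots .$$
Here and below, dots denote terms that involve only the fresh blocks. Stack the $v_t$ into $v$ and the $\xi_t$ into $\xi$. Solving the recurrence gives
$$v=Xr_0+Y\xi+\cdots,\qquad r_m=P(A)r_0+Z\xi+\cdots,$$
where
$$X=(I-K\otimes A)^{-1}(\alpha\otimes I),\qquad Y=(I-K\otimes A)^{-1}(K\otimes I),$$
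$$Z=(\gamma^\top\otimes I)\big((I\otimes A)Y+I\big),\qquad P(z)=4^m+z\gamma^\top(I-zK)^{-1}\alpha .$$
Since $K$ is nilpotent, $P$ is a polynomial of degree at most $N$.

Put $S=I_N\otimes\Sigma^{1/2}$. We have $\|v\|_F\le2\sqrt N$ and $\|r_m\|_F\le1$. Applying (7) to their coefficient matrices gives
$$\|X\|\le8\sqrt{dN},\qquad\|YS\|_F\le4\sqrt N,\qquad\|P(A)\|\le4\sqrt d,\qquad\|ZS\|_F\le2. \tag{8}$$
Let $p=P/(8\sqrt d)$. Then $\|p(A)\|\le1/2$ and $p(0)=4^m/(8\sqrt d)\ge2$. Thus $p$ is admissible.

**Step 3: close the loop.** Fix $\theta$ and put
$$\omega=8\sqrt d\,e^{i\theta},\qquad K_\theta=K+\frac{\alpha\gamma^\top}{\omega-4^m}.$$
By the matrix determinant lemma,
$$\det(I-zK_\theta)=\frac{\omega-P(z)}{\omega-4^m}.$$
The nonzero eigenvalues of $K_\theta$ are therefore the reciprocals of the roots of $p(z)=e^{i\theta}$, with multiplicity. None of these roots is an eigenvalue of $A$, so $I-K_\theta\otimes A$ is invertible. We claim that
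$$Y_\theta:=(I-K_\theta\otimes A)^{-1}(K_\theta\otimes I)=Y+X(\omega I-P(A))^{-1}Z. \tag{9}$$

To check this, take any $\xi'$ and set
$$r'=(\omega I-P(A))^{-1}Z\xi',\qquad v'=Xr'+Y\xi',\qquad y'=(I\otimes A)v'+\xi' .$$
The definitions give $v'=(\alpha\otimes I)r'+(K\otimes I)y'$ and
$$4^mr'+(\gamma^\top\otimes I)y'=P(A)r'+Z\xi'=\omega r' .$$
Eliminating $r'$ gives $v'=(K_\theta\otimes I)y'$, which proves (9).

By (8), $\|(\omega I-P(A))^{-1}\|\le1/(4\sqrt d)$. Equations (8) and (9) then give $\|Y_\theta S\|_F\le8\sqrt N$.

**Step 4: read off the prices.** Triangularize $K_\theta$ by a unitary matrix $\Omega$. Conjugation by $\Omega\otimes I$ preserves the Frobenius norm and fixes $S$. It makes $Y_\theta S$ block triangular. An eigenvalue $1/z$ of $K_\theta$ contributes the diagonal block
$$z^{-1}(I-A/z)^{-1}\Sigma^{1/2}=R(z)\Sigma^{1/2}.$$
Therefore
$$\sum_{p(z)=e^{i\theta}}V(z)\le\|Y_\theta S\|_F^2\le64N .$$
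Average over $\theta$ and add $\deg p\le N$. This gives $\mathcal C^*\le65mT$, which is the first bound.

**Step 5: the statistical term.** Reveal $U$ to the algorithm. Each answer is then equivalent to an independent observation of $x^*+\mathcal N(0,\Lambda)$, where $\operatorname{tr}\Lambda=V(0)$ and $\|\Lambda\|\le V(0)/k$.

Draw $x^*\sim\mathcal N(0,9\varepsilon^2\Lambda/V(0))$. As $k\to\infty$, $\|x^*\|\to3\varepsilon<1$ in probability. If $T\le V(0)/(9\varepsilon^2)$, the posterior covariance is a multiple of $\Lambda$ with trace at least $9\varepsilon^2/2$.

Among balls of a given radius, a Gaussian gives the most mass to the one centered at its mean (Anderson (1955)). For radius $\varepsilon$, this mass tends to zero as $k\to\infty$, by Chebyshev's inequality. The success probability thus tends to zero, contrary to Definition 1. ∎

## D PROOF OF THEOREM 3

Write $u=\log^+|p|$. Suppose that $|p(\lambda)|<1$. Apply Jensen's formula to $p-e^{i\theta}$ and average over $\theta$. This gives
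$$\frac1{2\pi}\int_0^{2\pi}u(\lambda+re^{i\vartheta})\,d\vartheta=\int\log^+\frac r{|z-\lambda|}\,d\nu(z). \tag{10}$$
Let $\lambda_i$ be the eigenvalues of $A$, and let $\tau_i$ be the diagonal entries of $\Sigma$ in an orthonormal eigenbasis. Then
$$V(z)=\sum_i\frac{\tau_i}{|z-\lambda_i|^2},\qquad Q=\sum_i\tau_i\lambda_i^{-3/2}.$$

### D.1 THE UPPER BOUND

Put $\ell=\log\kappa$ and $n_0=\lceil8\sqrt{2\kappa}\rceil$. Let $\psi(z)=T_{n_0}(1-z/\kappa)$, where $T_{n_0}$ is the Chebyshev polynomial. Then $\psi(0)=1$, all roots of $\psi$ are positive, and $|\psi|\le1$ on $[0,2\kappa]$. Moreover,
$$\psi(-x)=\cosh\big(2n_0\operatorname{arsinh}\sqrt{x/(2\kappa)}\big).$$
This is at most $e^{18\sqrt x}$ for all $x\ge0$, and at least $\frac12e^{14\sqrt x}$ for $0\le x\le2\kappa$. Define
$$p(z)=2\prod_j\frac{\psi(z-s_j)}{\psi(-s_j)},$$
where $s_j=4^j/2$ and the product is over $j\ge0$ with $s_j\le2\kappa$. Then $p(0)=2$ and $\deg p\le C\ell\sqrt\kappa$.

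Each factor equals one at zero, and its roots are those of $\psi$ shifted to the right. Its modulus is therefore at most $\psi(-|z|)$, so
$$\log|p(z)|\le\log2+C\ell\sqrt{|z|}\qquad(z\in\mathbb C). \tag{11}$$
Each factor also has modulus at most one on $[0,2\kappa]$. For $x\in[1/2,2\kappa]$, the factor with $s_j\in(x/4,x]$ gives
$$|p(x)|\le4e^{-7\sqrt x}\le e^{-\sqrt x}. \tag{12}$$

Fix $\lambda\in[1,\kappa]$, and consider the upper or lower half of the disc $|z-\lambda|\le\lambda/2$. On its diameter, $\log|p|\le-\sqrt{\lambda/2}$ by (12). On its arc, $\log|p|\le C\ell\sqrt\lambda$ by (11). Seen from a point within $\delta\lambda$ of $\lambda$, the arc has harmonic measure $O(\delta)$. By subharmonicity, $|p|<1$ on $|z-\lambda|\le c\lambda/\ell$.

Thus $p$ is admissible, and
$$|z-\lambda|\ge c(|z|+\lambda)/\ell\qquad(z\in\Gamma,\ \lambda\in[1,\kappa]).$$
On $\Gamma$ this implies $\|R(z)\|\le C\ell$ and
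$$V(z)\le\bar V(z):=C\ell^2Q\,(1+|z|)^{-1/2}.$$

Equations (10) and (11), with center $\lambda=1$, show that $\nu(|z|\le r)\le C\ell\sqrt r$ for $r\ge1$. Sum over dyadic annuli up to radius $\kappa$, and use the total mass of $\nu$ beyond that radius. We obtain $\int(1+|z|)^{-1/2}d\nu\le C\ell^2$. Hence
$$\int(1+\bar V)\,d\nu\le C(\ell\sqrt\kappa+\ell^4Q).$$
We may take $W=C\kappa^{5/2}\ell^3$, so $m=O(\ell)$. Theorem 1 now gives (2). ∎

### D.2 THE LOWER BOUND

Let $p$ be admissible. We may assume $\mathcal C(p)\le\sqrt\kappa+Q$. For an eigenvalue $\lambda$, put $I(\lambda)=\int|z-\lambda|^{-2}d\nu$. Then
$$\int V\,d\nu=\sum_i\tau_iI(\lambda_i),\qquad I(\lambda)\le\mathcal C(p)/\lambda_{\min}(\Sigma).$$

On a disc of radius $r/2$, a nonnegative subharmonic function is at most three times its mean on the concentric circle of radius $r$. Combining this with (10) and $\log^+x\le x^2$ gives
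$$u(z)\le12\,|z-\lambda|^2I(\lambda)\qquad(z\in\mathbb C). \tag{13}$$
Set
$$\rho=\min\Big\{\frac12,\ \sqrt{\frac{\lambda_{\min}(\Sigma)}{36\,\mathcal C(p)}}\Big\}.$$
Then $\log(1/\rho)=O(L)$, and $u\le1/3$ within distance $\rho$ of every eigenvalue. We will show that
$$M(r):=\max_{|z|=r}u(z)\ge\frac{\sqrt r}{6L^2}\qquad(1/2\le r\le\kappa/2). \tag{14}$$

**A harmonic majorant.** Put $\delta=c_0/L^2$ and $a=1/2-1/L\ge1/4$. Divide $[1,\infty)$ into cells $[(1+\delta)^j,(1+\delta)^{j+1}]$. If cell $j$ lies in $[1,\kappa]$, let $t_j$ be an eigenvalue in it. Otherwise let $t_j$ be its right endpoint, which exceeds $\kappa$. Let $w_j\le\delta t_j^a$ be the mass of the cell under $d(t^a)$, and define
$$h(z)=\sum_{j\ge0}w_j\log|1-z/t_j| .$$
Let $\mathcal D$ be the disc $|z|<r$ with the closed $\rho$-discs around the eigenvalues removed. Then $0\in\mathcal D$, $h(0)=0$, and $h$ is harmonic near $\overline{\mathcal D}$.

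For $z\in\overline{\mathcal D}$ and $t$ in cell $j$,
$$\log|1-z/t|-\log|1-z/t_j|\le\log\Big(1+\frac{\delta|z|}{|t_j-z|}\Big).$$
We sum the right side with weights $w_j$. Cells with $t_j\notin(|z|/2,2|z|)$ contribute $O(\delta|z|^a)$, by geometric summation. There are $O(1/\delta)$ other cells, each of weight $O(\delta|z|^a)$. For the $i$-th of them counted from $|z|$, with $i\ge2$, the logarithm is $O(1/i)$. For the $O(1)$ nearest cells, it is at most $\log(1+\kappa/\rho)=O(L)$.

The sum is thus $O\big(\delta|z|^a(L+\log(1/\delta))\big)$. For small enough $c_0$, this is at most $|z|^a/L$, so
$$h(z)\ge\int_1^\infty\log|1-z/t|\,d(t^a)-\frac{|z|^a}L .$$

For $z=|z|e^{i\vartheta}$ with $0\le\vartheta\le2\pi$,
$$\int_0^\infty\log|1-z/t|\,d(t^a)=\frac{\pi|z|^a\cos(a(\pi-\vartheta))}{\sin\pi a}\ge\pi|z|^a\sin\frac\pi L\ge\frac{2\pi|z|^a}L .$$
The part of this integral over $[0,1]$ is at most $\log(1+|z|)+1/a\le2L$. Hence
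$$h+2L\ge5|z|^a/L\quad\text{on }\overline{\mathcal D}.$$
Since $r^a\ge\sqrt r/e$, we have $h+2L\ge\sqrt r/L$ on the part of $\partial\mathcal D$ where $|z|=r$. On the rest of $\partial\mathcal D$, we have $u\le1/3$ and $h+2L\ge0$. The maximum principle gives
$$u-\frac13\le\frac{M(r)L}{\sqrt r}\,(h+2L)\quad\text{on }\mathcal D .$$
At zero, $u(0)-1/3\ge\log2-1/3>1/3$. This proves (14).

**The two terms.** Combine (13) with (14) at $r=\lambda/2$. This gives $I(\lambda)\ge c\lambda^{-3/2}/L^2$ for every eigenvalue, and so
$$\int V\,d\nu\ge cQ/L^2 .$$
Next apply (10) on the circle of radius $4\kappa$ around any eigenvalue $\lambda$. We get
$$M(\kappa/2)\le3\int\log^+\frac{4\kappa}{|z-\lambda|}\,d\nu\le3\Big(n\log\frac{4\kappa}\rho+\rho^2I(\lambda)\Big)\le CnL .$$
By (14), $n\ge c\sqrt\kappa/L^3$. Since $\mathcal C(p)=n+\int V\,d\nu$, part (b) follows. ∎

## E DISCUSSION OF ITERATION COST

Our bounds count gradient queries and assume exact arithmetic. As written, a call of SOLVE stores its $N=mn$ vectors and performs $O(N^2)$ vector operations in addition to forming the batches. Its coefficients depend only on $p$ and $\bar V$, so they can be prepared once for a whole class of problems. We do not bound the work needed to find a nearly optimal $p$ for a general $V$, or to compute the coefficients. For clustered spectra and for intervals, Section 4 and Appendix D.1 give $p$ explicitly.
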